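\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\KP}{\mathbb K\mathrm P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Hc}{\mathsf H_{\mathrm{cpt}}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textsf{Connected $c$-path bounded extensions\\ and a sphere theorem for barrier costs}}
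\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bartz, Bauschke and Gao constructed potentials for infinite-valued costs on $\RR\times\RR$ by filling the gaps of a $c$-path bounded set with line segments, and asked what becomes of this technique in higher dimensions. We answer the question for topologically connected extensions and \emph{barrier costs} on connected manifolds $X,Y$ of dimension $d\geq2$. Such a cost is smooth on its domain, tends to $+\infty$ at the boundary, has finite range, and its partial differentials map the sections of the domain diffeomorphically onto the cotangent spaces. We show that all compact $c$-cyclically monotone sets have connected $c$-path bounded extensions if and only if $c$ satisfies the weak Ma--Trudinger--Wang condition. Our main result is a sphere theorem with rigidity. If a barrier cost satisfies this condition, then either $X$ and $Y$ are homeomorphic to the $d$-sphere, or they are diffeomorphic to a real, complex or quaternionic projective space or to the octonionic plane. In the second case $c$ is the logarithmic cost, up to diffeomorphisms, a positive factor and a separable term. The strict condition leaves only the sphere. For every barrier cost on compact manifolds outside these two cases, there are smooth positive densities with finite transport cost whose optimal plans all have disconnected support.
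\end{abstract}

\section{Introduction}

By Rockafellar's theorem \cite{Rock}, the cyclically monotone sets are the subsets of subdifferentials of convex functions. The version for a finite-valued cost $c$ underlies duality in optimal transport \cite{Villani}. When $c$ is \emph{non-traditional}, i.e., takes the value $+\infty$, cyclic monotonicity no longer produces a potential. This led Artstein-Avidan, Sadovsky and Wyczesany \cite{ASW} to the stronger necessary condition of $c$-path boundedness.

Bartz, Bauschke and Gao \cite{BBG} showed that, if the domain of $c$ is open, the difficulty disappears for connected sets. On $\RR\times\RR$ they turned connectedness into a method. For monotone costs that blow up at the boundary of an open convex domain, they fill the gaps of a set with line segments and take a potential of the enlarged set \cite[Theorem~5.21]{BBG}. The construction depends on the order of $\RR$, and their paper ends by asking how to adapt it to dimension $d\geq2$. We show that, for a natural class of smooth costs, being able to fill the gaps is a curvature condition. This condition turns out to determine the topology of the underlying spaces and, except on spheres, the cost itself.

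Our standing assumptions are that
\begin{equation}
\boxed{\text{$X$ and $Y$ are connected smooth manifolds without boundary, of dimension $d\geq2$,}}
\end{equation}
and that $c\colon X\times Y\to\left]-\infty,+\infty\right]$ has nonempty domain $D:=\{(x,y)\mid c(x,y)<+\infty\}$. The sections of $D$ and their complements are
\[
X_y:=\{x\mid(x,y)\in D\},\quad Y_x:=\{y\mid(x,y)\in D\},\quad H_y:=X\smallsetminus X_y,\quad H_x:=Y\smallsetminus Y_x.
\]

\begin{definition}[monotonicity and extensions]
Let $G\subseteq D$, and consider the sums
\[
\sum_{k=1}^N\big(c(x_k,y_k)-c(x_{k+1},y_k)\big),\qquad (x_1,y_1),\dots,(x_{N+1},y_{N+1})\in G.
\]
The set $G$ is \emph{$c$-path bounded} if these sums are bounded above once the first and last points are fixed. It is \emph{$c$-cyclically monotone} if they are nonpositive whenever the first and last points coincide, and \emph{$c$-monotone} if this holds for $N=2$. A \emph{$c$-path bounded extension} of $G$ is a $c$-path bounded set $S$ with $G\subseteq S\subseteq D$. The word \emph{connected} always has its topological meaning.
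\end{definition}

\begin{fact}\label{f:BBG}
Let $G$ be a nonempty subset of $D$.
\begin{enumerate}[(i)]
\item If $G$ lies in the graph of the $c$-subdifferential of a $c$-class function, then $G$ is $c$-path bounded. If $G$ is $c$-path bounded, then it is $c$-cyclically monotone.
\item If $c$ is continuous and $G$ is compact and $c$-cyclically monotone, then there is a continuous $f\colon G\to\RR$ with $c(x,y)-c(u,y)\leq f(x,y)-f(u,v)$ for all $(x,y),(u,v)\in G$.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite[Facts~1.8, 1.9, 1.18 and Theorem~4.11]{BBG}. The first three of these come from \cite{ASW}.
\end{proof}

Monotonicity of a cost on $\RR\times\RR$ is a form of the twist condition. The following class is therefore a smooth, higher-dimensional counterpart of the costs in \cite[Theorem~5.21]{BBG}.

\begin{definition}[barrier cost]
We call $c$ a \emph{barrier cost} if the following hold.
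\begin{enumerate}[(B1)]
\item $c$ is continuous as a map into $\left]-\infty,+\infty\right]$, and it is $C^\infty$ on the open set $D$.
\item For all $x\in X$ and $y\in Y$, the following maps are diffeomorphisms:
\[
p_x\colon Y_x\to T_x^*X\colon y\mapsto-d_xc(x,y),\qquad q_y\colon X_y\to T_y^*Y\colon x\mapsto-d_yc(x,y).
\]
\item (Finite range.) For all compact $A\subseteq X$ and $B\subseteq Y$, the sets $\bigcup_{x\in A}Y_x$ and $\bigcup_{y\in B}X_y$ are relatively compact.
\end{enumerate}
\end{definition}

Condition (B2) is the analogue of being of Legendre type in convex analysis. Condition (B3) is automatic when $X$ and $Y$ are compact. Together they force $D\neq X\times Y$. We call $X_y$ and $Y_x$ \emph{charts}, and we identify them with vector spaces through $q_y$ and $p_x$. Convexity in a chart refers to this identification. By (B2), $D$ is diffeomorphic to both $T^*X$ and $T^*Y$, so $X$ and $Y$ are homotopy equivalent.

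\begin{example}\label{ex:costs}
The following are barrier costs.
\begin{enumerate}[(i)]
\item $c(x,y)=h(x-y)$ on $\RR^d\times\RR^d$, where $h$ is smooth with positive definite Hessian on a bounded open convex set, tends to $+\infty$ at its boundary, and equals $+\infty$ elsewhere.
\item The Hellinger--Kantorovich cost $-\ln\cos^2\min\{\operatorname{dist}(x,y),\pi/2\}$ of \cite{LMS}, on a complete Riemannian manifold with injectivity radius at least $\pi/2$. On round spheres of radius $1$ and $1/2$ it is, up to normalization, the cost of Alexandrov's curvature problem \cite{Oliker} and of the reflector problem \cite{Wang}, respectively.
\item The \emph{logarithmic cost} $c_0(P,Q):=-\ln\operatorname{Re}\operatorname{tr}(PQ)$ on the projective space $\KP^n$, realized as the Hermitian idempotent matrices of trace one (see Lemma~\ref{l:log}). Here and below, either $\KK\in\{\RR,\mathbb C,\mathbb H\}$ and $n\geq2$, or $\KK=\mathbb O$ and $n=2$.
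\end{enumerate}
The polar and Coulomb costs on $\RR^d$ are not barrier costs.
\end{example}

\begin{definition}[MTW condition and Loeper property]
A barrier cost satisfies the weak \emph{Ma--Trudinger--Wang condition} (MTW) if the following holds for every $(x_0,y_0)\in D$. Whenever $x_s$ and $y_t$ are nonconstant affinely parametrized lines through $x_0$ and $y_0$ in the charts $X_{y_0}$ and $Y_{x_0}$, we have at $s=t=0$
\begin{equation}\label{e:MTW}
\partial_s\partial_t\,c(x_s,y_t)=0\quad\Rightarrow\quad-\partial_s^2\partial_t^2\,c(x_s,y_t)\geq0.
\end{equation}
The condition is \emph{strict} if the last inequality is always strict. The cost has the \emph{Loeper property} if, for all $x,x'\in X$ and $y,y'\in Y$, the function $c(\cdot,y)-c(\cdot,y')$ is quasiconvex on $X_y$ and the function $c(x,\cdot)-c(x',\cdot)$ is quasiconvex on $Y_x$. These functions may take the value $-\infty$.
\end{definition}

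This condition was introduced in \cite{MTW,TW} to prove smoothness of optimal maps. For finite-valued costs on suitably convex domains, Loeper \cite{Loeper} showed that it is equivalent to the connectedness of the individual sets $\partial_c\varphi(x)$, and that it is necessary for the continuity of optimal maps. Kim and McCann \cite{KM} interpreted it as a curvature condition; see \cite{KZ} for a relation to K\"ahler curvature. Global consequences have been studied mainly for the squared Riemannian distance \cite{FRV,OAI}, where flat tori and products of round spheres satisfy the condition. For other costs there are explicit computations on model spaces \cite{LL,WY,Nguyen}. In particular, Gallou\"et, Ghezzi and Vialard \cite[Section~2.3]{GGV} found that the cost in Example~\ref{ex:costs}(ii) violates (MTW) on Euclidean space, satisfies it on the sphere of radius $1$, and satisfies it strictly on the sphere of radius $1/2$. We know of no earlier classification of the spaces that carry a barrier cost with (MTW).

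Our main results are as follows. In all three, $c$ is a barrier cost and $d\geq2$.

\begin{enumerate}
\item[\textbf{R1:}] \emph{Every compact $c$-cyclically monotone subset of $D$ has a connected $c$-path bounded extension if and only if $c$ satisfies} (MTW).
\end{enumerate}

In \textbf{R1} (Theorem~\ref{t:equiv}), sufficiency adapts Loeper's maximum principle to infinite values. Necessity needs more than one disconnected set $\partial_c\varphi(x)$, and we obtain it by constructing a point that stays isolated in every extension.

\begin{enumerate}
\item[\textbf{R2:}] \emph{If $c$ satisfies} (MTW), \emph{then $X$ and $Y$ are compact. Either both are homeomorphic to $\Sp^d$, or there are diffeomorphisms $\Phi\colon X\to\KP^n$ and $\Psi\colon Y\to\KP^n$, a number $\lambda>0$ and smooth functions $\alpha,\beta$ such that}
\begin{equation}\label{e:rigid}
c(x,y)=\lambda\,c_0(\Phi x,\Psi y)+\alpha(x)+\beta(y).
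\end{equation}
\emph{All these projective spaces occur. Under the strict condition only the first alternative is possible.}
\end{enumerate}

The result \textbf{R2} (Theorem~\ref{t:main}) is the central one. It has the shape of the quarter-pinched sphere theorem with Berger's rigidity \cite{Berger}, and the complements $H_y$ play the role of the cut loci of a Blaschke manifold \cite{Besse}. However, we assume no metric, no symmetry and no regularity of the boundary of $D$. The proof shows that, unless $X$ is a homotopy sphere, the sets $H_y$ are the hyperplanes of a projective geometry, and the cross-difference of $c$ is a multiple of the logarithm of the modulus of the cross-ratio.

\begin{enumerate}
\item[\textbf{R3:}] \emph{Outside the two alternatives of \textbf{R2}, and in particular on $\RR^d\times\RR^d$, some finite $c$-cyclically monotone set has no connected $c$-monotone superset. If in addition $X$ and $Y$ are compact, then there are smooth positive densities with finite transport cost whose optimal plans all have disconnected support.}
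\end{enumerate}

By \textbf{R3} (Corollary~\ref{c:main}), every barrier cost on a torus or on a product of two spheres has smooth positive data with no continuous optimal map.

Section~\ref{s:aux} collects auxiliary results. Section~\ref{s:ext} proves compactness and \textbf{R1}. In Section~\ref{s:flats} we construct the projective geometry, and in Section~\ref{s:rigid} we identify it and the cost. Section~\ref{s:future} lists what remains open.

\section{Auxiliary results}\label{s:aux}

From now on,
\begin{equation}
\boxed{\text{$c$ is a barrier cost.}}
\end{equation}
All our hypotheses are symmetric in $X$ and $Y$, and we use each statement with the two spaces exchanged without further comment.

\subsection{Loeper's maximum principle}

The next proof is the usual one (see \cite{Loeper,KM} and \cite[Chapter~12]{Villani}). We include it because of the infinite values.

\begin{lemma}\label{l:Loeper}
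{\rm(MTW)} implies the Loeper property.
\end{lemma}
\begin{proof}
Let $(y_t)_{t\in[0,1]}$ be a nonconstant segment in $Y_x$. The function $f(t):=c(x,y_t)-c(x',y_t)$ is continuous with values in $\left[-\infty,+\infty\right[$. Suppose that $\max f>\max\{f(0),f(1)\}$, and let $t_0$ be the largest maximizer. Then $f$ is finite and smooth near $t_0$, and $f'(t_0)=0$.

In local coordinates near $y_{t_0}$, set $A(y,q):=-D^2_{yy}c(q_y^{-1}(q),y)$. Fix $t$ near $t_0$. Put $\zeta:=q_{y_t}(x')-q_{y_t}(x)$, $q^s:=q_{y_t}(x)+s\zeta$ and $x_s:=q_{y_t}^{-1}(q^s)$. Then $f'(t)=\zeta\cdot\dot y_t$, and
\[
h(s):=\partial_\tau^2\big[c(x,y_\tau)-c(x_s,y_\tau)\big]_{\tau=t}=\text{const}+A(y_t,q^s)[\dot y_t,\dot y_t]+q^s\cdot\ddot y_t.
\]
We have $h(0)=0$ and $h(1)=f''(t)$. Also $h'(0)=0$, because $p_x(y_\tau)$ is affine in $\tau$. Next, $h''(s)=D_q^2A(y_t,q^s)[\zeta,\zeta][\dot y_t,\dot y_t]$. The same computation shows that \eqref{e:MTW} says precisely that $D^2_qA(y,q)[\zeta,\zeta][\xi,\xi]\geq0$ whenever $\zeta\cdot\xi=0$. Projecting $\zeta$ onto $\dot y_t^{\perp}$, we obtain $h''(s)\geq-C|f'(t)|$, uniformly for $s\in[0,1]$ and $t$ near $t_0$. Hence $f''\geq-C|f'|$ near $t_0$.

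Thus $e^{-Ct}f'(t)$ is nondecreasing on any interval near $t_0$ where $f'<0$. Since $f'(t_0)=0$, we get $f'\geq0$ just to the right of $t_0$. This contradicts the choice of $t_0$.
\end{proof}

\begin{lemma}[invariant directions]\label{l:key}
Assume the Loeper property, and let $y,y'\in Y$. Then $H_{y'}\cap X_y$ is closed and convex in $X_y$. Suppose that it contains an affine subspace with direction $V\subseteq T_y^*Y$. Then $c(\cdot,y)-c(\cdot,y')$ is invariant under the translations of $X_y$ by $V$, and
\[
(\forall x\in X_y\cap X_{y'})\qquad p_x(y')-p_x(y)\ \text{ vanishes on }\ (d_xq_y)^{-1}(V).
\]
\end{lemma}
\begin{proof}
The sublevel sets of $f:=c(\cdot,y)-c(\cdot,y')$ in $X_y$ are closed and convex, and their intersection is $H_{y'}\cap X_y$. A closed convex set that contains one translate of $V$ is invariant under $V$. Hence $f$ is invariant under $V$. Finally, $d_xf=p_x(y')-p_x(y)$.
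\end{proof}

\subsection{Cylinders}

A nonempty closed convex set $C\subseteq\RR^d$ is a \emph{cylinder} if its recession cone is a linear subspace $V$. Equivalently, $C=V+K$ with $K$ compact and convex. We call $V$ the \emph{direction} and $\dim V$ the \emph{rank} of $C$. A nonempty intersection of cylinders is a cylinder, and its direction is the intersection of their directions.

We write $\simeq$ for homotopy equivalence and put $\Sp^{-1}:=\varnothing$. The symbol $\Hc^j$ denotes Alexander--Spanier cohomology with compact supports and $\mathbb Z/2$ coefficients \cite[Chapter~6]{Spanier}.

\begin{lemma}\label{l:convex}
Let $C\subseteq\RR^d$ be nonempty, closed and convex.
\begin{enumerate}[(i)]
\item If $C$ is not a cylinder, then $\RR^d\smallsetminus C$ is contractible and $\Hc^*(C)=0$.
\item If $C$ is a cylinder of rank $k$, then $\RR^d\smallsetminus C\simeq\Sp^{d-k-1}$, and $\Hc^*(C)$ is $\mathbb Z/2$, concentrated in degree $k$.
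\item Let $C$ be a cylinder of rank $k$ with direction $V$, and let $C'\subseteq C$ be closed and convex, possibly empty. Then $\Hc^j(C\smallsetminus C')=0$ for $j>k$. If $C'$ contains no translate of $V$, then $\Hc^k(C\smallsetminus C')\neq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Choose a recession direction $v$ such that $-v$ is not one. There is a half-space $\{\ell\leq a\}\supseteq C$ with $\ell(v)<0$. The translations by $-tv$, $t\geq0$, preserve $\RR^d\smallsetminus C$ and move each compact set into $\{\ell>a\}$. So the open set $\RR^d\smallsetminus C$ is weakly contractible, hence contractible. Alexander duality gives $\Hc^*(C)=0$.

(ii): The complement of a nonempty compact convex subset of $\RR^{d-k}$ is homotopy equivalent to $\Sp^{d-k-1}$. The inclusion of any translate of the direction into $C$ is a proper homotopy equivalence.

(iii): Use the long exact sequence of $(C,C')$. If $C'$ contains a translate of $V$, then $\Hc^*(C)\to\Hc^*(C')$ is an isomorphism, so $\Hc^*(C\smallsetminus C')=0$. Otherwise $\Hc^j(C')=0$ for $j\geq k$ by (i) and (ii), and both claims follow.
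\end{proof}

\section{Connected extensions and the MTW condition}\label{s:ext}

\subsection{Compactness}

The first difference from dimension one is a theorem of Myers type.

\begin{theorem}\label{t:compact}
If $c$ has the Loeper property, then $X$ and $Y$ are compact.
\end{theorem}
\begin{proof}
Fix $y_*\in Y$ and put $W:=\{y\mid X_y\cap X_{y_*}\neq\varnothing\}$. By (B3), applied twice, $\overline W$ is compact. Suppose that $\overline W\neq Y$. Since $Y$ is connected, $\overline W$ has a boundary point. A chart $Y_x$ around this point contains some $y\in W$ and a nonempty open set $O$ disjoint from $W$.

The set $H_{y_*}\cap X_y$ is a proper closed convex subset of $X_y$. So $X_{y_*}\cap X_y$ contains an affine hyperplane of $X_y$, with direction $V$ say. For every $y'\in O$, this hyperplane lies in $H_{y'}$. By Lemma~\ref{l:key}, all covectors in the open set $p_x(O)-p_x(y)$ vanish on $(d_xq_y)^{-1}(V)$. This is impossible, since $\dim V=d-1\geq1$.
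\end{proof}

\subsection{A gap that cannot be filled}

\begin{lemma}\label{l:gap}
If {\rm(MTW)} fails, then some finite $c$-cyclically monotone subset of $D$ is contained in no connected $c$-monotone set.
\end{lemma}
\begin{proof}
Let \eqref{e:MTW} fail at $(x_0,y_0)$. Use the charts $X_{y_0}$ and $Y_{x_0}$, with origins at $x_0$ and $y_0$, and put
\[
b(x,y):=c(x,0)+c(0,y)-c(x,y)-c(0,0).
\]
Both $D_yb(x,0)$ and $D_xb(0,y)$ are linear. After a linear change of coordinates, we therefore have
\[
b(x,y)=\scal xy+E(x,y),\qquad|E(x,y)|\leq C|x|^2|y|^2,
\]
on a product of balls of radius $R\leq1$ contained in $D$. By assumption there are unit vectors $u,\xi$ with $\scal u\xi=0$ and $b(su,t\xi)=s^2t^2(\sigma+o(1))$, where $\sigma<0$. So we can choose $r<R/2$ and $\rho<r/2$ such that $b<0$ on $N\times M$. Here $N$ is the union of the closed balls of radius $\rho$ about $\pm ru$, and $M$ is the union of those about $\pm r\xi$.

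Put $K:=24C+8$ and $\varepsilon:=\rho/K$. Let $N_0\subseteq X$ and $M_0\subseteq Y$ be the closed balls of radius $\varepsilon$ about $0$. Define
\begin{align*}
\varphi(x)&:=\tfrac1{2K}\operatorname{dist}(x,\{\pm ru\})^2\quad(x\in N),&
\varphi(x)&:=\max_{y\in M}\big(b(x,y)-\psi(y)\big)\quad(x\in N_0),\\
\psi(y)&:=\tfrac1{2K}\operatorname{dist}(y,\{\pm r\xi\})^2\quad(y\in M),&
\psi(y)&:=\max_{x\in N}\big(b(x,y)-\varphi(x)\big)\quad(y\in M_0).
\end{align*}
Then $\varphi(0)=\psi(0)=0$. Testing with $x=\pm ru+Ky$, and symmetrically, gives
\begin{equation}\label{e:growth}
\psi(y)\geq(K/2-C)|y|^2\ \text{ on }M_0,\qquad\varphi(x)\geq(K/2-C)|x|^2\ \text{ on }N_0.
\end{equation}
Hence $\varphi(x)+\psi(y)\geq b(x,y)$ on $(N\cup N_0)\times(M\cup M_0)$. The set $\Gamma$ where equality holds is compact and $c$-cyclically monotone. Its projections contain $N_0$ and $M_0$, it contains $(0,0)$ and $(ru,0)$, and
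\begin{equation}\label{e:Gamma}
\Gamma\subseteq\{(0,0)\}\cup(N\times M_0)\cup(N_0\times M).
\end{equation}

Let $\Sigma:=\{(x,y)\mid|x|^2+|y|^2=\varepsilon^2\}$. We claim the following.
\begin{enumerate}
\item[$(*)$] If the projections of $\Gamma'\subseteq\Gamma$ contain $N_0$ and $M_0$, then for every $(x,y)\in\Sigma$ there is $(x',y')\in\Gamma'$ with $b(x,y)-b(x,y')<b(x',y)-b(x',y')$.
\end{enumerate}
By symmetry we may assume $|y|\geq|x|$. Put $y':=y/2$ and choose $x'$ with $(x',y')\in\Gamma'$. On the one hand,
\[
b(x,y)-b(x,y')\leq|x||y'|+5C|y'|^2\leq(5C+2)|y'|^2.
\]
On the other hand, $b(x',y')\geq\psi(y')$ because $\varphi\geq0$, so \eqref{e:growth} gives
\[
b(x',y)-b(x',y')=b(x',y')+E(x',y)-2E(x',y')\geq(K/2-7C)|y'|^2=(5C+4)|y'|^2.
\]
This proves $(*)$.

The inequality in $(*)$ says that $\{(x,y),(x',y')\}$ is not $c$-monotone, and it is an open condition on $(x,y)$. Since $\Sigma$ is compact, finitely many points of $\Gamma$ suffice in $(*)$. Together with $(0,0)$ and $(ru,0)$ they form a finite set $G\subseteq\Gamma$. Every $c$-monotone superset of $G$ avoids $\Sigma$, and $\Sigma$ separates $(0,0)$ from $(ru,0)$.
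\end{proof}

\subsection{The equivalence}

\begin{theorem}\label{t:equiv}
For a barrier cost in dimension $d\geq2$, the following are equivalent.
\begin{enumerate}[(i)]
\item Every compact $c$-cyclically monotone subset of $D$ has a connected $c$-path bounded extension.
\item Every finite $c$-cyclically monotone subset of $D$ lies in a connected $c$-monotone set.
\item $c$ satisfies {\rm(MTW)}.
\item $c$ has the Loeper property.
\end{enumerate}
\end{theorem}
\begin{proof}
``(i)$\Rightarrow$(ii)'': Fact~\ref{f:BBG}(i). ``(ii)$\Rightarrow$(iii)'': Lemma~\ref{l:gap}. ``(iii)$\Rightarrow$(iv)'': Lemma~\ref{l:Loeper}.

``(iv)$\Rightarrow$(i)'': By Theorem~\ref{t:compact}, $X$ and $Y$ are compact, so $c$ is bounded below. For a bounded function $\varphi$ on $X$, put $\varphi^c(y):=\inf_x(c(x,y)-\varphi(x))$. This function is bounded, because finitely many sets $\{y\mid c(x_i,y)<c_i\}$ with $c_i\in\RR$ cover $Y$. Consequently $\varphi^c$ does not change when $c$ is truncated at a large constant, and so $\varphi^c$ is continuous. The same holds with $X$ and $Y$ exchanged.

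Let $G\subseteq D$ be nonempty, compact and $c$-cyclically monotone, and take $f$ from Fact~\ref{f:BBG}(ii). Set
\[
\varphi_0(x):=\min\Big\{\max f,\ \inf_{(u,v)\in G}\big(c(x,v)-c(u,v)+f(u,v)\big)\Big\},\qquad\psi:=\varphi_0^c,\qquad\varphi:=\psi^c.
\]
The function $\varphi_0$ is bounded, and $\varphi_0(u)+\psi(v)=c(u,v)$ on $G$. Thus $\varphi$ and $\psi$ are continuous, $\varphi\geq\varphi_0$, and $\varphi^c=\psi$. The set $S:=\{(x,y)\mid\varphi(x)+\psi(y)=c(x,y)\}$ is a compact subset of $D$ that contains $G$ and projects onto $X$. It is the graph of $\partial_c\varphi$, so it is $c$-path bounded. Its fiber over $x$ is
\[
\bigcap_{x'\in X}\{y\in Y_x\mid c(x,y)-c(x',y)\leq\varphi(x)-\varphi(x')\},
\]
which is convex by (iv). A compact space that maps onto a connected manifold with connected fibers is connected.
\end{proof}

The gap of Lemma~\ref{l:gap} can also be seen in optimal plans. The approximation argument below follows the pattern of Loeper's counterexample \cite{Loeper}.

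\begin{proposition}\label{p:plans}
Suppose that $X$ and $Y$ are compact and that {\rm(MTW)} fails. Then there are smooth positive probability densities on $X$ and $Y$ that admit a transport plan with compact support in $D$, and whose optimal plans all have disconnected support.
\end{proposition}
\begin{proof}
Keep the notation of Lemma~\ref{l:gap}. Let $\pi$ be a probability measure with support $\Gamma$ and an atom at $(0,0)$, and let $\mu,\nu$ be its marginals. Since $\varphi+\psi\geq b$ with equality exactly on $\Gamma$, the optimal plans between $\mu$ and $\nu$ are the plans $\pi'$ concentrated on $\Gamma$. By \eqref{e:Gamma}, each of them satisfies $\pi'(\{(0,0)\})=\mu(N_0)-\nu(M)>0$. Hence $\supp\pi'$ has points on both sides of $\Sigma$, and $(*)$ applies to $\Gamma'=\supp\pi'$.

Fix a smooth probability density $\gamma$ with compact support in $D$ and positive marginals. Mollify $\pi$ and mix the result with $\gamma$, giving $\gamma$ the weight $1/k$. We obtain smooth densities $\gamma_k\to\pi$, with positive marginals and compact support in $D$, such that $\int c\,d\gamma_k\to\int c\,d\pi$.

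Suppose that, for every $k$, some optimal plan $\pi_k$ between the marginals of $\gamma_k$ has connected support. By lower semicontinuity, a subsequence converges to an optimal plan $\pi'$ between $\mu$ and $\nu$. Each point of $\supp\pi'$ is a limit of points of $\supp\pi_k$. So $\supp\pi_k$ meets $\Sigma$ for large $k$, and along a further subsequence these intersection points converge to some $z\in\Sigma$. Optimal plans of finite cost are concentrated on $c$-cyclically monotone sets \cite{BGMS}, so $D\cap\supp\pi_k$ is $c$-monotone by continuity. In the limit, $\{z\}\cup\supp\pi'$ is $c$-monotone, contrary to $(*)$.
\end{proof}

\section{The geometry of the forbidden sets}\label{s:flats}

In this section we assume that
\begin{equation}
\boxed{\text{$c$ has the Loeper property.}}
\end{equation}
In particular, $X$ and $Y$ are compact.

\subsection{Flats and duality}

\begin{definition}[flats]
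For $B\subseteq Y$ put $B^\perp:=\bigcap_{y\in B}H_y\subseteq X$, and for $A\subseteq X$ put $A^\perp:=\bigcap_{x\in A}H_x\subseteq Y$. Sets of this form are called \emph{flats}, and the sets $H_y$ and $H_x$ are called \emph{hyperplanes}. A flat is \emph{cylindrical} if its trace on every chart that meets it is a cylinder. It is \emph{affine} if every such trace is an affine subspace.
\end{definition}

The map $F\mapsto F^\perp$ is an inclusion-reversing bijection between the flats of $X$ and those of $Y$, with $F^{\perp\perp}=F$. The flats of $X$ are the complements of unions of charts, and $X_y$ meets $F$ if and only if $y\notin F^\perp$. By Lemma~\ref{l:key}, flats are compact sets whose trace on every chart is closed and convex. An affine flat is a compact submanifold without boundary.

\begin{lemma}\label{l:dual}
Every flat $F\subseteq X$ satisfies $F^\perp\simeq X\smallsetminus F$.
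\end{lemma}
\begin{proof}
Put $T:=D\cap(X\times F^\perp)$. By (B2), $T\to F^\perp$ is a vector bundle. The other projection maps $T$ onto $X\smallsetminus F$, with convex fibers $F^\perp\cap Y_x$. For $y\in F^\perp$ it has the continuous section $x\mapsto(x,y)$ over $X_y$. Combining these sections in the charts $Y_x$ by a partition of unity gives a global section. The fiberwise linear homotopy retracts $T$ onto it.
\end{proof}

\begin{lemma}\label{l:cont}
Let $F\subseteq X$ be a cylindrical flat, and let $V(y)$ be the direction of $F\cap X_y$. On $Y\smallsetminus F^\perp$, the subspace $V(y)$ has locally constant dimension and depends continuously on $y$.
\end{lemma}
\begin{proof}
Fix $y\notin F^\perp$ and $x\in F\cap X_y$. Suppose that $y_k\to y$ and $V(y_k)\ni v_k\to v$. For each $t\in\RR$, the points $q_{y_k}^{-1}(q_{y_k}(x)+tv_k)$ lie in $F$ and converge to $q_y^{-1}(q_y(x)+tv)$. Hence $v\in V(y)$. In particular, $\dim V(y')\leq\dim V(y)$ for $y'$ near $y$, and it remains to prove the reverse inequality.

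Write $F\cap X_y=V(y)+K$ with $K$ compact. For $y'$ near $y$ we have $K\subseteq X_{y'}$, so $F\cap X_y\cap H_{y'}$ contains no translate of $V(y)$. Put $Z:=F\cap X_y\cap X_{y'}$. Lemma~\ref{l:convex}(iii), applied in $X_y$, gives $\Hc^j(Z)\neq0$ for $j=\dim V(y)$. Applied in $X_{y'}$, it gives $\Hc^j(Z)=0$ for $j>\dim V(y')$.
\end{proof}

\begin{lemma}\label{l:affine}
Let $F\subseteq X$ be a cylindrical flat whose nonempty traces all have positive rank. Then $F^\perp$ is affine.
\end{lemma}
\begin{proof}
Otherwise there are $x\in X$ and a point $p$ in the affine hull of the closed set $C:=p_x(F^\perp\cap Y_x)$ with $p\notin C$. Let $\eta\in T_x^*X$. For small $t$, the point $y_t:=p_x^{-1}(p+t\eta)$ is not in $F^\perp$. Put $W_t:=(d_xq_{y_t})^{-1}(V(y_t))$.

If $y'\in F^\perp\cap Y_x$, then $H_{y'}\supseteq F$. By Lemma~\ref{l:key}, every covector in $C-p-t\eta$ therefore vanishes on $W_t$. Taking affine combinations, we see that $\eta$ vanishes on $W_t$ for $t\neq0$. By Lemma~\ref{l:cont}, $\eta$ vanishes on $W_0$. This is absurd, since $\eta$ is arbitrary and $W_0\neq\{0\}$.
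\end{proof}

\subsection{The dichotomy}

We shall use the following standard fact. If two contractible open sets have intersection $Z$, then their union is homotopy equivalent to the suspension of $Z$.

\begin{proposition}\label{p:dich}
Suppose that $X\not\simeq\Sp^d$. Then the contractible flats of $Y$ are exactly the singletons. Moreover, there is $m\in\{1,\dots,d-1\}$ such that $H_y\cap X_{y'}$ is a cylinder of rank $d-m$ whenever $y\neq y'$.
\end{proposition}
\begin{proof}
Let $U_0\subseteq X$ be a contractible union of charts. An increasing union of contractible open sets is weakly contractible, hence contractible. So Zorn's lemma gives a maximal contractible union of charts $U\supseteq U_0$. The flat $F:=X\smallsetminus U$ is nonempty, because the closed manifold $X$ is not contractible.

Let $y\notin F^\perp$. If $F\cap X_y$ were not a cylinder, then $U\cap X_y$ would be contractible by Lemma~\ref{l:convex}(i). Then $U\cup X_y$ would be contractible, contrary to maximality. If $F\cap X_y$ were a cylinder of rank $0$, then $U\cup X_y\simeq\Sp^d$. A connected $d$-manifold with nonzero homology in degree $d$ is compact, so we would have $X=U\cup X_y\simeq\Sp^d$, which is excluded.

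Thus $F$ is cylindrical and all its ranks are positive. By Lemma~\ref{l:affine}, $F^\perp$ is a closed manifold. By Lemma~\ref{l:dual}, it is contractible. Hence $F^\perp$ is a single point $y_0$, and $U=X_{y_0}$.

If $B\subseteq Y$ is a contractible flat, take $U_0=X\smallsetminus B^\perp\simeq B$; then $B\subseteq F^\perp=\{y_0\}$. If $y\in Y$, take $U_0=X_y$; then $y=y_0$ and $F=H_y$. So $\{y\}=H_y^\perp$ is a flat, and $H_y\cap X_{y'}$ is a cylinder of positive rank $k(y,y')$ for all $y'\neq y$.

By Lemma~\ref{l:cont}, $k(y,\cdot)$ is constant on the connected set $Y\smallsetminus\{y\}$. Since $X_y\cap X_{y'}\simeq\Sp^{d-k(y,y')-1}$, the function $k$ is symmetric. Therefore it is constant. Finally, $k<d$, because $X_y\cap X_{y'}\neq\varnothing$ for $y'$ near $y$.
\end{proof}

\subsection{The projective structure}

For the rest of this section, assume that $X\not\simeq\Sp^d$, so that $Y\not\simeq\Sp^d$ as well. Let $m$ be as in Proposition~\ref{p:dich}, and let $m'$ be the corresponding number for the hyperplanes of $Y$. For $x\neq x'$, the \emph{line} $xx':=(H_x\cap H_{x'})^\perp$ is the smallest flat containing $x$ and $x'$.

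\begin{proposition}\label{p:lines}
We have $m=m'$ and $d\geq2m$. All flats are affine and connected, hyperplanes have dimension $d-m$, and lines have dimension $m$. A line is determined by any two of its points, and it meets each hyperplane not containing it in exactly one point.
\end{proposition}
\begin{proof}
\textbf{Step 1: the rank of a flat.} Every flat is an intersection of hyperplanes, hence cylindrical. By Lemmas~\ref{l:dual} and~\ref{l:convex}(ii),
\begin{equation}\label{e:line}
xx'\simeq Y_x\cup Y_{x'}\simeq\Sp^{m'},\qquad\text{and likewise}\qquad yy'\simeq\Sp^m.
\end{equation}
So lines are connected, and therefore all flats are connected. If $F\subseteq X$ is a nonempty flat, then $Y\smallsetminus F^\perp\simeq F$ is connected. By Lemma~\ref{l:cont}, all nonempty traces of $F$ have the same rank, denoted by $\rk F$.

If $\rk F=0$, then a nonempty trace is compact, hence open and closed in $F$. So $F$ is a convex subset of a chart, and it is a singleton by Proposition~\ref{p:dich}. Thus flats with at least two points have positive rank. This has two consequences. Such a flat lies in no chart, so it meets every hyperplane. Also, by Lemma~\ref{l:affine} applied to $F^\perp$, every flat $F$ other than a hyperplane is affine.

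\textbf{Step 2: lines of $X$ have rank at least $m'$, and lines of $Y$ have rank at least $m$.} Cover a nonempty flat $F$ by charts $X_{y_1},\dots,X_{y_N}$ that meet it. Put $F_0:=F$ and $F_i:=F_{i-1}\cap H_{y_i}$. Then $F_{i-1}\smallsetminus F_i$ is a closed convex subset of $F\cap X_{y_i}$. By Lemma~\ref{l:convex} and the long exact sequences, $\Hc^j(F)=0$ for $j>\rk F$. Now use \eqref{e:line}.

\textbf{Step 3: $\rk F+\rk F^\perp\leq d-1$ if $\varnothing\neq F\neq X$.} Choose $x\notin F$, so that $Y_x$ meets $F^\perp$. Since $F^\perp$ lies in a hyperplane, its rank is less than $d$, and we can choose $y\in Y_x\smallsetminus F^\perp$. The set $F^\perp\cap Y_x$ contains an affine subspace of dimension $\rk F^\perp$ that misses $y$. So the covectors $p_x(y')-p_x(y)$, with $y'\in F^\perp\cap Y_x$, span a space of dimension at least $\rk F^\perp+1$. By Lemma~\ref{l:key}, they all vanish on a subspace of dimension $\rk F$.

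\textbf{Step 4: if $\varnothing\neq F'\subsetneq F$ are flats, then $\rk F'<\rk F$.} If $F$ is affine, equal ranks would make $F'$ open and closed in $F$, which is impossible. If $F=H_y$, then $F'^\perp$ properly contains $\{y\}$ and so contains a line. Steps~2 and~3 give $\rk F'\leq d-m-1$.

\textbf{Step 5: $m=m'$, and all lines have rank $m$.} Among the flats of $X$ with at least two points, choose $L_0$ of least rank. Then $\rk L_0\geq m'$ by Step~2. A hyperplane $H\not\supseteq L_0$ meets $L_0$, and by Step~4 it does so in one point. In a chart around this point the directions of $L_0$ and $H$ intersect trivially, so $\rk L_0\leq m$. Thus $m'\leq m$, and by symmetry $m=m'$. Hyperplanes have positive rank and hence contain lines, so $d-m\geq m$.

Now let $L=xx'$ be any line. If $L$ is not a hyperplane, it is a closed manifold homotopy equivalent to $\Sp^m$, so $\rk L=m$. If $L=H_y$, then $H_x\cap H_{x'}=\{y\}$. In a chart around $y$, two cylinders of rank $d-m$ then meet in one point. Hence $2(d-m)\leq d$, and again $\rk L=d-m=m$. By Step~4, a proper subflat of a line has at most one point. This gives the last sentence of the proposition.

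\textbf{Step 6: hyperplanes are affine.} Let $z$ be a point of a hyperplane $H$, and join it by a line $L$ to a point outside $H$. In any chart around $z$, the directions $V_L$ and $V_H$ are complementary, since $L\cap H=\{z\}$ and their dimensions add up to $d$. If $w\in H$ lies in this chart, then $w+V_H\subseteq H$ meets $z+V_L\subseteq L$, necessarily at $z$. So the trace of $H$ is $z+V_H$.
\end{proof}

\begin{proposition}\label{p:proj}
With these lines, $X$ is a projective space of dimension $n:=d/m\geq2$. Its subspaces are the flats, and $y\mapsto H_y$ is a bijection from $Y$ onto the set of its projective hyperplanes.
\end{proposition}
\begin{proof}
Let $F$ be a flat with at least two points, and let $H\not\supseteq F$ be a hyperplane. Then $F$ contains a line not contained in $H$. As in Step~6, this line is transversal to $H$ at their common point. So $F\cap H$ is nonempty, and $\dim(F\cap H)=\dim F-m$. By induction, $m$ divides $\dim F$.

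Put $\hgt F:=1+(\dim F)/m$ for nonempty flats, and $\hgt\varnothing:=0$. Every proper subflat of $F$ lies in a hyperplane that does not contain $F$. Hence the maximal proper subflats of a nonempty flat $F$ are the sets $F\cap H$ with $H\not\supseteq F$, and they have height $\hgt F-1$. Duality reverses maximal chains of flats, so $\hgt F^\perp=n+1-\hgt F$. It follows that, for $x\notin F$, the smallest flat $F\vee x=(F^\perp\cap H_x)^\perp$ containing $F$ and $x$ has height $\hgt F+1$.

In particular, three non-collinear points lie in a flat $P$ of height $3$, which we call a \emph{plane}. Any two lines in $P$ meet: the first has the form $P\cap H$, and the second meets $H$. Together with Proposition~\ref{p:lines}, this gives the Veblen--Young axioms of a projective space.

Finally, let $F\neq\varnothing$ and $x\notin F$. Then $F=(F\vee x)\cap H$ for some hyperplane $H$, so every line through $x$ in $F\vee x$ meets $F$. Thus $F\vee x$ is the projective span of $F$ and $x$. By induction, the flats of height $j$ are exactly the spans of $j$ independent points. The map $y\mapsto H_y$ is injective because $H_y^\perp=\{y\}$.
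\end{proof}

\begin{lemma}\label{l:parallel}
Let $L,L'$ be lines of $X$ that are not contained in $H_y$ and pass through a common point $w\in H_y$. Then they have the same direction in $X_y$.
\end{lemma}
\begin{proof}
Assume $L\neq L'$, let $P$ be the plane containing both, and pick $o\in L\cap X_y$. Suppose that a vector $v$ lies in the direction of $L'$ but not in that of $L$. The line $L''$ through $o$ and $o+v$ lies in $P$ and differs from $L$, so it misses $w$. Hence it meets $L'$ at a point $z\in X_y$. Both $L'$ and $L''$ contain $z+\RR v$, so $L'=L''$. This is impossible, since $o\notin L'$.
\end{proof}

\section{The sphere theorem and rigidity}\label{s:rigid}

\subsection{The logarithmic costs}

Recall that $\KP^n$ is the set of Hermitian $(n+1)\times(n+1)$ matrices $P$ over $\KK$ with $P^2=P$ and $\operatorname{tr}P=1$. Put $\scal PQ:=\operatorname{Re}\operatorname{tr}(PQ)$. We use the following standard facts; see \cite[Section~3]{Baez} and \cite[Chapter~1]{CPP}.

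The set $\KP^n$ spans the Hermitian matrices, and $\scal PQ\geq0$ on it. The linear isometries that preserve $\KP^n$ act transitively on it. It is a model of the projective space over $\KK$, and $Q\mapsto\{P\mid\scal PQ=0\}$ is a bijection onto its hyperplanes. For $Q_0:=\operatorname{diag}(1,0,\dots,0)$, affine coordinates on the complement of the corresponding hyperplane are given by
\[
\KK^n\ni v\mapsto P(v):=\frac{\hat v\hat v^*}{1+|v|^2},\qquad\hat v:=(1,v_1,\dots,v_n)^{\mathsf T}.
\]

\begin{lemma}\label{l:log}
The cost $c_0(P,Q)=-\ln\scal PQ$ is a barrier cost on $\KP^n\times\KP^n$. It satisfies {\rm(MTW)}, but not strictly.
\end{lemma}
\begin{proof}
Conditions (B1) and (B3) are clear. By symmetry and transitivity, it suffices to check (B2) and the Loeper property in the chart of $Q_0$. The covector $q_{Q_0}(P(v))$ is the restriction of $\scal{\hat v\hat v^*}{\cdot}$ to the tangent space at $Q_0$. In the coordinates above it is $w\mapsto2\operatorname{Re}(v^*w)$, which gives (B2). Next,
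\[
\exp\big(c_0(P(v),Q_0)-c_0(P(v),Q)\big)=\scal{\hat v\hat v^*}{Q}
\]
is a nonnegative polynomial in $v$ of degree at most two, hence convex. So $c_0$ has the Loeper property, and (MTW) follows from Theorem~\ref{t:equiv}. Finally, $c_0(P(se_1),P(te_2))=\ln(1+s^2)+\ln(1+t^2)$, so both expressions in \eqref{e:MTW} vanish for these two lines.
\end{proof}

\subsection{Coordinates}

In this subsection and the next, assume that $c$ has the Loeper property and that $X\not\simeq\Sp^d$. Fix $y_*\in Y$.

\begin{proposition}\label{p:coord}
There are $\KK\in\{\RR,\mathbb C,\mathbb H,\mathbb O\}$, with $n=2$ if $\KK=\mathbb O$, and a real affine identification $X_{y_*}=\KK^n$ such that $v\mapsto P(v)$ extends to a collineation $\Phi\colon X\to\KP^n$.
\end{proposition}
\begin{proof}
By Lemma~\ref{l:parallel}, a translation of any chart $X_y$ maps each line to a line with the same point in $H_y$. Extended by the identity on $H_y$, it is a collineation. So, if $n=2$, then $X$ is a translation plane with respect to every line, i.e., a Moufang plane. Such a plane is coordinatized by an alternative division ring $\KK$ \cite[Chapter~VI]{HP}. If $n\geq3$, then $X$ is coordinatized by an associative division ring $\KK$, by the Veblen--Young theorem \cite[Chapters~2 and~3]{BR}.

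In either case, choose coordinates in which $H_{y_*}$ is at infinity. Then $X_{y_*}=\KK^n$, and the sets $\{(t,at,0,\dots,0)\mid t\in\KK\}$ are traces of lines. The collineations that fix exactly the points of $H_{y_*}$ are the maps $v\mapsto v+v'$ with $v'\neq0$. Hence the addition of $\KK^n$ agrees with that of the chart, once the origin of the chart is placed at $0\in\KK^n$.

The coordinate axes and the diagonal are real subspaces of dimension $m$. Thus $\KK$ is a real vector space of dimension $m$, and $X_{y_*}=\KK^n$ as real vector spaces. The graph of $t\mapsto at$ is a real subspace, so this map is $\RR$-linear.

The map $a\mapsto at$ is additive. Moreover, $s=at$ if and only if the points
\[
0,\quad(1,a,0,\dots,0),\quad(t,s,0,\dots,0),\quad e_3,\dots,e_n
\]
lie in a common hyperplane. This is a closed condition on $(a,s)$, because $Y$ is compact and $D$ is open. So the graph of $a\mapsto at$ is a closed $\mathbb Q$-subspace, and this map is $\RR$-linear as well.

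Therefore $\KK$ is a finite-dimensional real alternative division algebra. By the theorems of Frobenius and Zorn (see \cite{Baez}), it is $\RR$, $\mathbb C$, $\mathbb H$ or $\mathbb O$. The last of these is not associative, so it requires $n=2$.
\end{proof}

Define a bijection $\Psi\colon Y\to\KP^n$ by $\Phi(H_y)=\{P\mid\scal P{\Psi y}=0\}$.

\subsection{The cost is a cross-ratio}

\begin{proposition}\label{p:cost}
The maps $\Phi$ and $\Psi$ are diffeomorphisms, and \eqref{e:rigid} holds for some $\lambda>0$ and some smooth functions $\alpha,\beta$.
\end{proposition}
\begin{proof}
For $x,x'\in X_y\cap X_{y'}$, define the cross-difference
\[
\delta(x,x';y,y'):=c(x,y)-c(x,y')-c(x',y)+c(x',y').
\]

\textbf{Step 1: if $y\neq y'$ and a line $L\not\subseteq H_y$ passes through $w\in H_y\cap H_{y'}$, then $c(\cdot,y)-c(\cdot,y')$ is constant on $L\cap X_y$.} Join $w$ to a point of $H_{y'}\cap X_y$. The resulting line lies in $H_{y'}$, and by Lemma~\ref{l:parallel} it has the same direction as $L$. Now apply Lemma~\ref{l:key}.

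\textbf{Step 2: $\delta$ is a function of four collinear points.} Let $L=xx'$, and let $z,z'$ be the points where $H_y,H_{y'}$ meet $L$. Suppose that $\bar y\neq y$ and that $L\cap H_{\bar y}=\{z\}$ too. The line $y\bar y$ of $Y$ lies in $H_z$. It meets $H_x$ at a point of $H_z\cap H_x=L^\perp=H_x\cap H_{x'}$. By Step~1 with $X$ and $Y$ exchanged, $c(x,\cdot)-c(x',\cdot)$ takes the same value at $y$ and $\bar y$. The same argument applies to $y'$. So we may write
\[
\delta(x,x';y,y')=\delta_L(x,x';z,z'),
\]
and this number is $0$ if $z=z'$.

\textbf{Step 3: perspectivities preserve $\delta_L$.} Let $L,\bar L$ be distinct lines in a plane $P$. Let $\theta\colon L\to\bar L$ be the projection from a center $w\in P\smallsetminus(L\cup\bar L)$. Given $z\neq z'$ in $L$, choose $y,y'$ with $P\cap H_y=wz$ and $P\cap H_{y'}=wz'$. For $x\in L\smallsetminus\{z,z'\}$, Step~1 shows that $c(\cdot,y)-c(\cdot,y')$ takes the same value at $x$ and $\theta x$. Hence
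\[
\delta_{\bar L}(\theta x,\theta x';\theta z,\theta z')=\delta_L(x,x';z,z').
\]

\textbf{Step 4: a functional equation.} Let $L_1=\KK\cup\{\infty\}$ be the first coordinate axis, and put $g(t):=\delta_{L_1}(t,1;\infty,0)$ for $t\in\KK\smallsetminus\{0\}$. Up to a constant, $g$ is the restriction of a function $c(\cdot,y_*)-c(\cdot,y')$ with $0\in H_{y'}$. So $g$ is continuous, and $g(t)\to-\infty$ as $t\to0$. Also, $\delta_{L_1}(t,s;\infty,0)=g(t)-g(s)$.

For $a\neq0,1$, the map $t\mapsto at$ fixes $0$ and $\infty$, and it is the product of three perspectivities in the first coordinate plane:
\[
(t,0)\mapsto(t,at)\mapsto(at,at)\mapsto(at,0).
\]
By Step~3, $g(at)=g(a)+g(t)$ for all nonzero $a,t$. On the unit sphere of $\KK$, the function $g$ is bounded and satisfies $g(t^2)=2g(t)$, so it vanishes there. Hence $g(t)=\lambda\ln|t|^2$ for some $\lambda>0$.

\textbf{Step 5: comparison with $c_0$.} By Lemma~\ref{l:log} and since $\KP^n$ is not a homotopy sphere, Steps~1--3 also apply to the cross-difference $\delta_0$ of $c_0$. For $c_0$, the function in Step~4 is $\ln|t|^2$. In a projective space, any line with two distinct marked points is carried to $(L_1,\infty,0)$ by a product of perspectivities. Therefore
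\[
\delta(x,x';y,y')=\lambda\,\delta_0(\Phi x,\Phi x';\Psi y,\Psi y').
\]
So, for $r(x,y):=c(x,y)-\lambda c_0(\Phi x,\Psi y)$, the difference $r(x,y)-r(x',y)$ does not depend on $y\in Y_x\cap Y_{x'}$. Any three charts of $Y$ intersect, because hyperplanes are closed and nowhere dense. Fix $\bar x\in X$, and put $\alpha(x):=r(x,y)-r(\bar x,y)$ for any $y\in Y_x\cap Y_{\bar x}$. Then $r(x,y)-r(x',y)=\alpha(x)-\alpha(x')$ for all $x,x'\in X_y$. Thus $\beta(y):=r(x,y)-\alpha(x)$ is well defined, and \eqref{e:rigid} holds on $D$. Outside $D$, both sides equal $+\infty$.

\textbf{Step 6: smoothness.} Fix $(x_0,y_0)\in D$. For each $y\in Y_{x_0}$, formula \eqref{e:rigid} shows that
\[
x\mapsto\frac{\scal{\Phi x}{\Psi y}}{\scal{\Phi x}{\Psi y_0}}=\text{const}\cdot\exp\frac{c(x,y_0)-c(x,y)}{\lambda}
\]
is smooth near $x_0$. The set $\Psi(Y_{x_0})$ is dense in $\KP^n$, so it spans the Hermitian matrices. Hence $\Phi x/\scal{\Phi x}{\Psi y_0}$ is smooth near $x_0$. Dividing by the trace shows that $\Phi$ is smooth. In the same way $\Psi$ is smooth, and then so are $\alpha$ and $\beta$. The mixed Hessian of $c$ is invertible by (B2), so \eqref{e:rigid} forces $d\Phi$ and $d\Psi$ to be invertible. Being bijective, $\Phi$ and $\Psi$ are diffeomorphisms.
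\end{proof}

\subsection{The main theorem}

\begin{theorem}[sphere theorem and rigidity]\label{t:main}
Let $c$ be a barrier cost on connected manifolds $X,Y$ of dimension $d\geq2$, and suppose that $c$ satisfies {\rm(MTW)}. Then $X$ and $Y$ are compact, and exactly one of the following holds.
\begin{enumerate}[(i)]
\item $X$ and $Y$ are homeomorphic to $\Sp^d$.
\item There are diffeomorphisms $\Phi,\Psi$ from $X,Y$ onto one of $\RR\mathrm P^n$, $\mathbb C\mathrm P^n$, $\mathbb H\mathrm P^n$ $(n\geq2)$ or $\mathbb O\mathrm P^2$, a number $\lambda>0$ and smooth functions $\alpha,\beta$ such that
\[
c(x,y)=-\lambda\ln\scal{\Phi x}{\Psi y}+\alpha(x)+\beta(y).
\]
\end{enumerate}
Conversely, every cost as in {\rm(ii)} is a barrier cost satisfying {\rm(MTW)}. If $c$ satisfies {\rm(MTW)} strictly, then {\rm(i)} holds.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:Loeper} and Theorem~\ref{t:compact}, $c$ has the Loeper property, and $X$ and $Y$ are compact. If $X\simeq\Sp^d$, then $Y\simeq\Sp^d$. In this case (i) follows from the classification of surfaces and the topological Poincar\'e conjecture \cite{Smale,Freedman,MT}. Otherwise, (ii) follows from Propositions~\ref{p:coord} and~\ref{p:cost}. The projective spaces in (ii) are not homotopy spheres, so the two cases exclude each other.

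Diffeomorphisms, positive factors and smooth separable terms preserve (B1)--(B3), the affine structures of the charts, and the signs in \eqref{e:MTW}. The last two assertions therefore follow from Lemma~\ref{l:log}.
\end{proof}

\begin{remark}
The cost is not determined in case (i). The two spherical costs in Example~\ref{ex:costs}(ii) both satisfy (MTW) by \cite{GGV}, yet one has a dense domain and the other does not.
\end{remark}

\begin{corollary}\label{c:main}
Let $c$ be a barrier cost in dimension $d\geq2$ for which neither alternative of Theorem~\ref{t:main} holds. Then some finite $c$-cyclically monotone subset of $D$ has no connected $c$-monotone superset, and hence no connected $c$-path bounded extension. If $X$ and $Y$ are compact, then there are smooth positive probability densities with finite transport cost whose optimal plans all have disconnected support. No optimal plan between these densities is induced by a continuous map on $X$.
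\end{corollary}
\begin{proof}
By Theorem~\ref{t:main}, (MTW) fails. Apply Lemma~\ref{l:gap} and Proposition~\ref{p:plans}. A plan that is induced by a continuous map, and whose first marginal has full support, has the connected graph of this map as its support.
\end{proof}

\begin{example}
Let $c(x,y)=h(x-y)$ be as in Example~\ref{ex:costs}(i). On $\RR\times\RR$, every finite $c$-cyclically monotone set is a chain, and joining its consecutive points by segments gives a connected extension \cite[Section~5]{BBG}. For $d\geq2$, no choice of $h$ has this property. The same failure occurs for every barrier cost on a torus, on a product of two spheres of positive dimension, or on a closed manifold whose fundamental group has more than two elements. On $\mathbb C\mathrm P^n$ with $n\geq2$, it occurs for every barrier cost except those of the form \eqref{e:rigid}.
\end{example}

\section{Future work}\label{s:future}

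Three questions are left open.

First, alternative (i) of Theorem~\ref{t:main} gives only a homeomorphism. We do not know whether an exotic sphere can carry a barrier cost that satisfies (MTW).

Second, we used both the finite range and the surjectivity of $p_x$ and $q_y$. One may ask which spaces occur when the images of these maps are merely convex. This would bring in the polar cost.

Third, our obstruction concerns topological connectedness, which is what filling the gaps provides. It says nothing about extensions that are only strongly connected in the sense of \cite{BBG}.

\begin{thebibliography}{99}\small

\bibitem{ASW} S.~Artstein-Avidan, S.~Sadovsky and K.~Wyczesany, A Rockafellar-type theorem for non-traditional costs, \emph{Adv. Math.} 395 (2022); arXiv:2011.13263. See \cite[Fact~1.13]{BBG} for the corrected form of its main theorem.

\bibitem{Baez} J.~C. Baez, The octonions, \emph{Bull. Amer. Math. Soc.} 39 (2002), 145--205.

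\bibitem{BBG} S.~Bartz, H.~H. Bauschke and Y.~Gao, On the equivalence of $c$-potentiability and $c$-path boundedness in the sense of Artstein-Avidan, Sadovsky, and Wyczesany, arXiv:2510.05550, version of August 17, 2026.

\bibitem{BGMS} M.~Beiglb\"ock, M.~Goldstern, G.~Maresch and W.~Schachermayer, Optimal and better transport plans, \emph{J. Funct. Anal.} 256 (2009), 1907--1927.

\bibitem{Berger} M.~Berger, Les vari\'et\'es riemanniennes $(1/4)$-pinc\'ees, \emph{Ann. Scuola Norm. Sup. Pisa} 14 (1960), 161--170.

\bibitem{Besse} A.~L. Besse, \emph{Manifolds All of Whose Geodesics Are Closed}, Springer, 1978.

\bibitem{BR} A.~Beutelspacher and U.~Rosenbaum, \emph{Projective Geometry: From Foundations to Applications}, Cambridge University Press, 1998.

\bibitem{FRV} A.~Figalli, L.~Rifford and C.~Villani, Necessary and sufficient conditions for continuity of optimal transport maps on Riemannian manifolds, \emph{Tohoku Math. J.} 63 (2011), 855--876.

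\bibitem{Freedman} M.~H. Freedman, The topology of four-dimensional manifolds, \emph{J. Differential Geom.} 17 (1982), 357--453.

\bibitem{GGV} T.~Gallou\"et, R.~Ghezzi and F.-X. Vialard, Regularity theory and geometry of unbalanced optimal transport, arXiv:2112.11056.

\bibitem{HP} D.~R. Hughes and F.~C. Piper, \emph{Projective Planes}, Springer, 1973.

\bibitem{KZ} G.~Khan and J.~Zhang, The K\"ahler geometry of certain optimal transport problems, \emph{Pure Appl. Anal.} 2 (2020), 397--426.

\bibitem{KM} Y.-H. Kim and R.~J. McCann, Continuity, curvature, and the general covariance of optimal transportation, \emph{J. Eur. Math. Soc.} 12 (2010), 1009--1040.

\bibitem{LL} P.~W.~Y. Lee and J.~Li, New examples on spaces of negative sectional curvature satisfying Ma--Trudinger--Wang conditions, arXiv:0911.3978.

\bibitem{LMS} M.~Liero, A.~Mielke and G.~Savar\'e, Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures, \emph{Invent. Math.} 211 (2018), 969--1117.

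\bibitem{Loeper} G.~Loeper, On the regularity of solutions of optimal transportation problems, \emph{Acta Math.} 202 (2009), 241--283.

\bibitem{MTW} X.-N. Ma, N.~S. Trudinger and X.-J. Wang, Regularity of potential functions of the optimal transportation problem, \emph{Arch. Ration. Mech. Anal.} 177 (2005), 151--183.

\bibitem{MT} J.~Morgan and G.~Tian, \emph{Ricci Flow and the Poincar\'e Conjecture}, American Mathematical Society, 2007.

\bibitem{Nguyen} D.~Nguyen, Families of costs with zero and nonnegative MTW tensor in optimal transport and the $c$-divergences, arXiv:2401.00953.

\bibitem{Oliker} V.~Oliker, Embedding $\Sp^n$ into $\RR^{n+1}$ with given integral Gauss curvature and optimal mass transport on $\Sp^n$, \emph{Adv. Math.} 213 (2007), 600--620.

\bibitem{OAI} OpenAI, Global support and convex injectivity domains under weak MTW, preprint, 2026, \texttt{github.com/openai/math}.

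\bibitem{Rock} R.~T. Rockafellar, Characterization of the subdifferentials of convex functions, \emph{Pacific J. Math.} 17 (1966), 497--510.

\bibitem{CPP} H.~Salzmann, D.~Betten, T.~Grundh\"ofer, H.~H\"ahl, R.~L\"owen and M.~Stroppel, \emph{Compact Projective Planes}, de Gruyter, 1995.

\bibitem{Smale} S.~Smale, Generalized Poincar\'e's conjecture in dimensions greater than four, \emph{Ann. of Math.} 74 (1961), 391--406.

\bibitem{Spanier} E.~H. Spanier, \emph{Algebraic Topology}, McGraw-Hill, 1966.

\bibitem{TW} N.~S. Trudinger and X.-J. Wang, On the second boundary value problem for Monge--Amp\`ere type equations and optimal transportation, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 8 (2009), 143--174.

\bibitem{Villani} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{Wang} X.-J. Wang, On the design of a reflector antenna II, \emph{Calc. Var. Partial Differential Equations} 20 (2004), 329--341.

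\bibitem{WY} T.-K.~L. Wong and J.~Yang, Pseudo-Riemannian geometry encodes information geometry in optimal transport, \emph{Inf. Geom.} 5 (2022), 131--159.

\end{thebibliography}

\end{document}
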